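# Phase transitions of the largest eigenvalue for the time series with long-memory volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalues of the Wishart matrix made by folding one series of uncorrelated returns. Each return is the product of an i.i.d. innovation, with all moments finite, and an independent lognormal volatility. The correlation of the log-volatility decreases monotonically like $t^{-\gamma}$. In the double scaling limit the eigenvalues follow the Marchenko–Pastur distribution for every $\gamma>0$. We prove that the largest eigenvalue nevertheless has a phase transition, whose position depends on the normalization of the data. The transition point is $\gamma_c=2/3$ for the raw Wishart matrix, $\gamma_c=1/3$ after division by the sample variance, and $\gamma_c=1/9$ for the correlation matrix. After deterministic centering, the limit above $\gamma_c$ is the Tracy–Widom distribution. Below $\gamma_c$ it is Gaussian, of Rosenblatt type, and Gaussian, respectively. At $\gamma_c$ it is a convolution of the two limits. The spacings of the top eigenvalues remain universal in every phase.

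## I. Introduction

Random matrix theory supplies the null model for empirical covariance matrices, notably in finance [1]. For independent noise the eigenvalues follow the Marchenko–Pastur distribution (MPD) [2], and the largest one follows the Tracy–Widom (TW) distribution [3]. An eigenvalue beyond the TW range is read as a signal.

Hisakado and Kaneko [4] folded a single financial series into an $L\times N$ matrix. They found that the MPD fits the series whose returns are almost uncorrelated. For Gaussian returns with a power decay correlation, they located the divergence of the second moment and examined the largest eigenvalue numerically. They left the largest eigenvalue, and the theory of its phase transition, as open problems.

In market data the best documented power decay is in the volatility. Returns are nearly uncorrelated, while the correlation of their absolute values decays with an index of about $0.2$ to $0.4$ [5]. We therefore keep the folded matrix of [4] and put the power decay in the volatility, using the standard long-memory stochastic volatility model [6]. For this lognormal model, under the assumptions of Section II, we determine the limit law of the largest eigenvalue for every power index $\gamma$. Table I gives the result.

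**Table I.** The phases of the largest eigenvalue.

| Normalization | TW at the MPD edge | TW at a shifted edge | Below the transition |
|---|---|---|---|
| none | $\gamma>2/3$ | – | $\gamma<2/3$: Gaussian, size $N^{-\gamma}$ |
| unit sample variance | $\gamma>2/3$ | $1/3<\gamma\le2/3$ | $\gamma<1/3$: Rosenblatt type, size $N^{-2\gamma}$ |
| unit diagonal | $\gamma>1/3$ | $1/9<\gamma\le1/3$ | $\gamma<1/9$: Gaussian, size $N^{-(1+3\gamma)/2}$ |

A good fit to the MPD thus does not justify the usual TW test. For $\gamma<1/3$ that test, applied to the correlation matrix, reports a signal with probability tending to one, although all returns are uncorrelated.

The bulk spectrum of a folded linear process was found in [7], and that of independent multifractal random walks in [8]. For independent copies of a long-memory Gaussian series, the largest eigenvalue diverges and has Gaussian fluctuations [9]. The edge of symmetric matrices with temporally correlated rows is examined in [10]. Rosenblatt limits for the entries of a Wishart matrix, in a regime with many more samples than variables, appear in [11].

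The closest universality theorem is that of Ding and Yang [12], for Gram matrices with a bounded variance profile. We use their theorem on the rectangular Dyson Brownian motion. Correlation matrices of identically distributed entries were treated in [13]. A competition between TW fluctuations and a random edge is known for deformed Gaussian matrices and sparse graphs [14], and [15] obtains TW fluctuations at a random edge for independent observations. In our problem the variance profile is rough and unbounded, and all its entries are correlated. Moreover, each normalization cancels the leading fluctuation of the edge and exposes a different one.

Section II defines the model and states the theorem. Section III proves the TW limit for a fixed volatility path. Section IV collects the estimates for the power decay, and Section V derives the three transitions. Section VI contains concluding remarks.

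## II. Temporal correlation of the volatility and random matrix

### A. The model

Fix $\alpha>0$ and $\gamma>0$. The returns are

$$A_t=\sqrt{s_t}\,\xi_t,\qquad s_t=\exp(\alpha Z_t-\alpha^2/2).\tag{1}$$

We make three assumptions.

* **(A1)** The $\xi_t$ are i.i.d. real variables with mean $0$, variance $1$ and all moments finite.
* **(A2)** $Z$ is a centered stationary Gaussian sequence, independent of $\xi$. Its covariance $d_t$ satisfies $1=d_0\ge d_1\ge\cdots$, and $t^\gamma d_t$ has a finite positive limit.
* **(A3)** $N,L\to\infty$ with $L/N\to Q\in(0,\infty)$.

Assumption (A2) includes $d_t=(1+|t|)^{-\gamma}$. For $\gamma<1$ it also includes fractional Gaussian noise with Hurst index $1-\gamma/2$.

Put $T=LN$ and fold the series into the matrix $A_{i\mu}=A_{(\mu-1)L+i}$, where $i\le L$ and $\mu\le N$. We fold $s$, $Z$ and $\xi$ in the same way. The three matrices are

$$C=\frac1LA^\top A,\qquad \hat C=\frac{C}{N^{-1}\operatorname{Tr}C},\qquad \tilde C_{\mu\nu}=\frac{C_{\mu\nu}}{\sqrt{C_{\mu\mu}C_{\nu\nu}}}.\tag{2}$$

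The denominators are nonzero with probability tending to one. The MPD edge and the TW scale are

$$\lambda_+=(1+\sqrt y)^2,\qquad \sigma_N=\sqrt y\,\lambda_+^{2/3}N^{-2/3},\qquad y=N/L.\tag{3}$$

### B. The limit laws

Let $\mathcal A_1>\mathcal A_2>\cdots$ be the edge limit of the Gaussian orthogonal ensemble, so that $\mathcal A_1$ has the TW distribution. For $\gamma<1$ define

$$k_\gamma=\frac{2}{(1-\gamma)(2-\gamma)},\qquad \psi(x)=\frac{x^{1-\gamma}+(1-x)^{1-\gamma}}{1-\gamma}-k_\gamma,$$

$$V_\gamma=\sum_{n\in\mathbb Z}\int_0^1\!\!\int_0^1\frac{\psi(x)\psi(x')}{|n+x-x'|^{\gamma}}\,dx\,dx'.\tag{4}$$

The function $\psi$ has mean zero on $[0,1]$, and $0<V_\gamma<\infty$ by Appendix C.

For $\gamma<1/2$, compress the integral operator with kernel $|x-x'|^{-\gamma}$ to the functions of mean zero in $L^2[0,1]$, and call its eigenvalues $\lambda_n$. With independent standard normal variables $X_n$, put

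$$\mathcal R_\gamma=\sum_n\lambda_n(X_n^2-1).$$

Without the compression this is the Rosenblatt variable. The compressed version is the non-Gaussian limit of the sample variance of a long-memory series [16].

**Table II.** The constants of Theorem 1. The shift $e_N$ is used for $\gamma\le\gamma_0$. The amplitude $a_N$ and the variable $\mathcal Z$ are used for $\gamma\le\gamma_c$.

| Matrix | $\gamma_0$ | $e_N$ | $\gamma_c$ | $a_N/\lambda_+$ | $\mathcal Z$ |
|---|---|---|---|---|---|
| $C$ | $2/3$ | $\alpha^2k_\gamma\sqrt Q\,d_L$ | $2/3$ | $\alpha\sqrt{k_\gamma d_T}$ | $N(0,1)$ |
| $\hat C$ | $2/3$ | $\alpha^2k_\gamma\sqrt Q\,d_L$ | $1/3$ | $\alpha^2\sqrt Q\,d_T$ | $\mathcal R_\gamma$ |
| $\tilde C$ | $1/3$ | $\alpha^4Q^{-1/2}d_L^2\int_0^1\psi^2$ | $1/9$ | $2\alpha^3\sqrt{V_\gamma d_L^3/L}$ | $N(0,1)$ |

**Theorem 1.** *Assume (A1)–(A3). Let $x_1\ge\dots\ge x_N$ be the eigenvalues of one of the matrices (2), and fix $k$. There are deterministic numbers $m_N$, with $m_N=\lambda_+$ for $\gamma>\gamma_0$ and $m_N/\lambda_+-1\sim e_N$ for $\gamma\le\gamma_0$, such that the following hold.*

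1. *If $\gamma>\gamma_c$, then $\big((x_j-m_N)/\sigma_N\big)_{j\le k}\Rightarrow(\mathcal A_j)_{j\le k}$.*
2. *If $\gamma=\gamma_c$, the limit of the same vector is $(\mathcal A_j+a\mathcal Z)_{j\le k}$. Here $a=\lim a_N/\sigma_N\in(0,\infty)$, and $\mathcal Z$ is independent of the $\mathcal A_j$.*
3. *If $\gamma<\gamma_c$, then $(x_1-m_N)/a_N\Rightarrow\mathcal Z$.*
4. *For every $\gamma>0$, the eigenvalue distribution converges weakly in probability to the MPD, and $\big((x_j-x_{j+1})/\sigma_N\big)_{j\le k}\Rightarrow(\mathcal A_j-\mathcal A_{j+1})_{j\le k}$.*

### C. Notation

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-n})$ for every $n$. We write $X\prec e$, or $X=O_\prec(e)$, if $|X|\le N^\epsilon e$ w.o.p. for every $\epsilon>0$, uniformly in all indices.

For a vector or an array $v$, we write $\langle v\rangle$ for the mean of its entries, $|v|_2$ for their root mean square and $|v|_\infty$ for their largest modulus. The notation $v=O_2(e)$ means $|v|_2\prec e$. Products of vectors are taken entrywise, and $\|\cdot\|$ is the operator norm.

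## III. Convergence to the Tracy–Widom distribution at the deformed edge

In this section $s$ is a deterministic positive $L\times N$ array, which we call a profile. Put $\delta_{i\mu}=s_{i\mu}-1$, and let $r_i$ and $c_\mu$ be the row and column means of $\delta$. A sequence of profiles is *nearly flat* if, for some $\kappa\in(0,1/10]$,

$$\max_{i,\mu}|\log s_{i\mu}|=o(\log N),\qquad \varepsilon(s):=\frac{\|\delta\|}{L}+|r|_\infty+|c|_\infty=O(N^{-\kappa}).\tag{5}$$

We write $\varepsilon=\varepsilon(s)$ and $M=\log N+\max s_{i\mu}=N^{o(1)}$.

### A. The deformed edge

The indices $a,b$ run over the $L$ rows and the $N$ columns together. Let

$$\Delta=\frac1L\begin{pmatrix}0&\delta\\ \delta^\top&0\end{pmatrix},\qquad f=\Delta\mathbf 1=(yr,\,c).$$

Let $S_0$ be the matrix $\Delta$ with every $\delta_{i\mu}$ replaced by $1$. Consider the vector equation

$$h=1+u\,h\,\Delta h,\qquad u=1/w.\tag{6}$$

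Summing (6) over the rows or over the columns gives the same number,

$$p=\frac1L\sum_i(h_i-1)=\frac1L\sum_\mu(h_\mu-1)=\frac{u}{2L}\,h^\top\Delta h.$$

We define the deformed edge by

$$\Phi(w)=\frac{(w+1+p)(w+y+p)}{w},\qquad \mathcal E(s)=\min_{\sqrt y/2\le w\le2\sqrt y}\Phi(w).\tag{7}$$

For $\delta=0$ we have $\Phi(w)=\lambda_++(w-\sqrt y)^2/w$ and $\mathcal E=\lambda_+$.

**Lemma 1.** *Let $s$ be nearly flat and let $N$ be large.*

*(a) Equation (6) has a solution $h=1+v$ which is analytic in $|u|\le4/\sqrt y$, with*

$$|v|_\infty\prec|f|_\infty,\qquad v=uf+O_2(\varepsilon|f|_\infty).\tag{8}$$

*If $|h'-1|_\infty=o(M^{-2})$ and $h'$ solves (6) up to an entrywise error $e$, then $|h'-h|_\infty\prec e$.*

*(b) The minimizer $w_*=1/u_*$ in (7) is unique, $w_*=\sqrt y+O_\prec(\varepsilon)$, and $\mathcal E=\lambda_++O_\prec(\varepsilon)$. With $\Lambda=yu_*^2(2w_*+1+y+2p)$,*

$$\mathcal E_{i\mu}:=T\,\frac{\partial\mathcal E}{\partial s_{i\mu}}=\Lambda\,\partial_u(uh_ih_\mu)\big|_{u=u_*}.\tag{9}$$

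*(c) If $\langle s\rangle=1$, then $u_*-y^{-1/2}$ and $\Lambda-\lambda_+$ are $O_\prec(|f|_\infty^2)$, and*

$$\mathcal E(s)=\lambda_+\Big(1+\frac{\langle c^2\rangle}{\sqrt y}+\sqrt y\,\langle r^2\rangle\Big)+O_\prec(\varepsilon|f|_\infty^2).\tag{10}$$

*Proof.* (a) We have $|\Delta v|_2\le\varepsilon|v|_2$ and $|\Delta v|_\infty\lesssim M|v|_2$. In the norm $\|v\|_*=|v|_\infty+M^2|v|_2$ this gives

$$\|\Delta v\|_*\lesssim M^{-1}\|v\|_*,\qquad \|f\|_*\le2M^2|f|_\infty=o(1),\qquad \|vv'\|_*\le|v|_\infty\|v'\|_*.$$

Hence $v\mapsto u(1+v)(f+\Delta v)$ maps the unit ball into itself with Lipschitz constant $o(1)$. The contraction principle gives the solution, its smoothness in $s$, its analyticity in $u$, the first bound in (8) and the stability statement. The second bound follows from $v-uf=uvf+u(1+v)\Delta v$.

(b) By (8) and Cauchy's estimate, $p$ and its derivatives are $O_\prec(\varepsilon)$. Thus $\Phi$ is a small perturbation of a uniformly convex function, which proves the first statements.

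By (6), the function

$$\mathcal F=\frac1L\sum_a(\log h_a-h_a)+\frac u{2L}h^\top\Delta h$$

is stationary in $h$. Along the solution we therefore have $u\,\partial_u\mathcal F=p$ and $\partial\mathcal F/\partial s_{i\mu}=uh_ih_\mu/L^2$. It follows that $\partial p/\partial s_{i\mu}=L^{-2}u\,\partial_u(uh_ih_\mu)$. Since $\Phi'(w_*)=0$, this gives (9).

(c) Now $\sum_af_a=0$, so

$$p=\frac uLf^\top v+\frac u{2L}v^\top\Delta v=u^2\big(y^2\langle r^2\rangle+y\langle c^2\rangle\big)+O_\prec(\varepsilon|f|_\infty^2).$$

In particular $p\prec|f|_\infty^2$, and the minimizer moves by at most this order. Hence $\mathcal E=\lambda_++\lambda_+y^{-1/2}p|_{w=\sqrt y}+O_\prec(|f|_\infty^4)$. ∎

**Theorem 2.** *Let $s$ be nearly flat, let $\xi$ satisfy (A1), and put $Y_{i\mu}=\sqrt{s_{i\mu}/L}\,\xi_{i\mu}$. For fixed $k$, the eigenvalues of $Y^\top Y$ satisfy*

$$\big((x_j-\mathcal E(s))/\sigma_N\big)_{j\le k}\Rightarrow(\mathcal A_j)_{j\le k}.$$

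*If $c=0$, the same limit holds after every column of $Y$ is divided by its Euclidean length.*

To treat both statements together, we use

$$H(\theta)=\begin{pmatrix}0&Y\\Y^\top&-\theta B\end{pmatrix},\qquad B=\operatorname{diag}\Big(\sum_i\big(Y_{i\mu}^2-s_{i\mu}/L\big)\Big),\qquad G=(z-H(\theta))^{-1}.$$

Let $g_a(z)$ equal $g_{\rm r}$ on the rows and $g_{\rm c}$ on the columns, where

$$1/g_{\rm r}=z-yg_{\rm c},\qquad 1/g_{\rm c}=z-g_{\rm r},\qquad g_a\sim1/z\ \text{ at infinity}.\tag{11}$$

Then $g_{\rm c}(z)/z$ is the integral of $(z^2-x)^{-1}$ against the MPD. The functions $g_a$ are $1/2$-Hölder near $z=\sqrt{\lambda_+}$ and real at that point. The following weak local law is proved in Appendix A.

**Lemma 2.** *Let $s$ be nearly flat and $\theta$ bounded. Let the $\xi_{i\mu}$ be independent, each either standard normal or distributed as in (A1). For fixed $R$,*

$$\max_{a,b}|G_{ab}-1_{a=b}\,g_a(z)|\prec N^{-\kappa/2}$$

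*simultaneously for all $z$ with $1/R\le\operatorname{Re}z\le R$ and $N^{-0.7}\le\operatorname{Im}z\le R$.*

### B. Gaussian innovations

We first prove the statement on $Y^\top Y$ for Gaussian $\xi$. Replacing $Y$ by $Y^\top/\sqrt y$ exchanges $L$ and $N$, and divides $\Delta,w,p,\mathcal E,\sigma_N$ by $y$. We may therefore assume $N\le L$.

Put $\tau=L^{-\kappa/100}$ and $\bar\tau=1-\tau$. Since $\min s_{i\mu}\gg\tau$, we can write $Y=W+\sqrt\tau X$. Here $W$ is Gaussian with profile $s-\tau$, and $X$ is independent of $W$ with i.i.d. $N(0,1/L)$ entries. Define

$$\mathfrak g(\zeta)=\frac1N\operatorname{Tr}(\zeta-W^\top W)^{-1},\qquad \Psi(\zeta)=\zeta(1+y\tau\mathfrak g)^2+(1-y)\tau(1+y\tau\mathfrak g).\tag{12}$$

We apply the theorem of Appendix B conditionally on $W$. We must check its hypothesis, its scale and its centering. We will use the following identity, which is checked by substitution for arbitrary numbers $w$ and $p$:

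$$\zeta=\frac{(w+\bar\tau(1+p))(w+\bar\tau(y+p))}{w},\quad y\mathfrak g=\frac{y+p}{w+\bar\tau(y+p)}\quad\Longrightarrow\quad\Psi=\frac{(w+1+p)(w+y+p)}{w}.\tag{13}$$

#### i. Regularity

Let $\ell_1,\ell_2$ be the largest row and column lengths of the matrix of standard deviations of $W$, and let $\ell_*$ be its largest entry. By [17, Theorem 3.1], for $0<\epsilon\le1/2$,

$$\mathbb E\|W\|\le(1+\epsilon)\Big(\ell_1+\ell_2+5\ell_*\sqrt{\log N/\log(1+\epsilon)}\Big).$$

Here $\ell_1+\ell_2=\sqrt{\bar\tau\lambda_+}+O(\varepsilon)$ and $\ell_*^2\le M/L$. Taking $\epsilon=N^{-1/3}$ and using Gaussian concentration, we get $\|W\|^2\le\bar\tau\lambda_++N^{-\kappa/3}$ w.o.p.

Let $\mathfrak g_0$ be the transform, as in (12), of the MPD scaled by $\bar\tau$. Lemma 2 applies to $W/\sqrt{\bar\tau}$. It gives $|\mathfrak g-\mathfrak g_0|\le N^{-\kappa/3}$ w.o.p. for $\operatorname{Re}\zeta$ near $\lambda_+$ and $N^{-2/3}\le\operatorname{Im}\zeta\le10$.

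At $\zeta=\bar\tau\lambda_+-\tau^4+i\tau^{12}$ we thus have $|\operatorname{Im}\mathfrak g|\asymp\tau^2$. This forces an eigenvalue within $\tau^4$ of $\operatorname{Re}\zeta$. Hence $\|W\|^2=\bar\tau\lambda_++O(\tau^4)$. The square root edge of the MPD now gives the hypothesis of Appendix B with $\eta_*=\tau^3$.

#### ii. Scale

Write $\zeta=\bar\tau\lambda_++\sqrt y\,\tau^2x$ with complex $|x-1|\le3/4$. On this disc the resolvent has norm $O(\tau^{-2})$ w.o.p. The estimate of Lemma 2 therefore extends across the real axis to the whole disc.

The function $\mathfrak g_0$ is parametrized by (13) with $p=0$. The parameter $w=w_0(\zeta)$ satisfies $\zeta-\bar\tau\lambda_+=(w_0-\bar\tau\sqrt y)^2/w_0$, so

$$w_0-\sqrt y=\sqrt y\,\tau\big(\sqrt x-1+o(1)\big).\tag{14}$$

It follows that $(\Psi-\lambda_+)/(\sqrt y\,\tau^2)\to(\sqrt x-1)^2$ uniformly on the disc. The function $\Psi$ is convex on $(\|W\|^2,\infty)$. Its minimizer $\zeta_+$ therefore has $x\to1$, and Cauchy's formula gives $\Psi''(\zeta_+)\sim1/(2\sqrt y\,\tau^2)$. The scale in Appendix B is then $(1+o(1))\sigma_N$.

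#### iii. Centering

We show that $\Psi(\zeta_+)=\mathcal E(s)+O_P(N^{-0.9})$. Let $\chi_W$ be a piecewise linear function of $\|W\|^2$, equal to $1$ below $\bar\tau\lambda_++\tau^3$ and to $0$ above $\bar\tau\lambda_++2\tau^3$. Its derivatives vanish w.o.p. and contribute negligibly below.

Take real $x\in[1/2,3/2]$ and $z=\sqrt\zeta$. Let $G$ be the resolvent built from $W$ with $\theta=0$, and put $\bar g_a=\mathbb E\,\chi_WG_{aa}$. Gaussian integration by parts in $zG=1+HG$ gives

$$z\bar g_a=1+\sum_b(\bar\tau S_0+\Delta)_{ab}\,\mathbb E\,\chi_W(G_{aa}G_{bb}+G_{ab}^2)+O(N^{-1}).$$

We have $\sum_bG_{ab}^2\lesssim\tau^{-4}$, and the Poincaré inequality gives $\operatorname{Var}(\chi_WG_{aa})\prec N^{-1}\tau^{-8}$. Therefore, entrywise,

$$z\bar g=1+\bar g\,(\bar\tau S_0+\Delta)\bar g+O(N^{-0.95}).$$

The vector $\omega=z-\bar\tau S_0\bar g$ takes one value $\omega_{\rm r}$ on the rows and one value $\omega_{\rm c}$ on the columns. Put $w=\omega_{\rm r}\omega_{\rm c}$ and $h'=\omega\bar g$. Lemma 2 gives $h'=1+O(N^{-\kappa/3})$ and $w=w_0+O(N^{-\kappa/3})$. The last display says that $h'$ solves (6) up to $O(N^{-0.95})$. By Lemma 1(a), $h'=h+O(N^{-0.9})$.

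Insert this in the definition of $\omega$. Up to errors $O(N^{-0.9})$,

$$z\omega_{\rm r}=w+\bar\tau(1+p),\qquad z\omega_{\rm c}=w+\bar\tau(y+p),\qquad y\,\mathbb E\chi_W\mathfrak g=\frac{y+p}{z\omega_{\rm c}}.$$

These give the two premises of (13). The Poincaré inequality also gives $\operatorname{Var}(\chi_W\mathfrak g)\prec N^{-2}\tau^{-8}$ on the circle $|x-1|=3/4$. By Cauchy's formula, $\mathfrak g-\mathbb E\chi_W\mathfrak g=O_P(N^{-0.9})$ uniformly for $x\in[1/2,3/2]$. Hence, uniformly on this interval,

$$\Psi(\zeta)=\Phi(w(\zeta))+O_P(N^{-0.9}).$$

The function $w(\zeta)$ is real and continuous. By (14), its range lies within $O(\tau)$ of $\sqrt y$ and contains $w_*=\sqrt y+o(\tau)$. Taking minima proves the claim, and with it the Gaussian case.

### C. General innovations and normalized columns

We use the Lindeberg method at the edge [18]. Third moments are removed by a sign symmetry, which is a form of the unmatched index argument of [19].

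#### i. A smooth indicator

Fix real $u_1,\dots,u_k$ and $\epsilon>0$. Put $z_j=(\mathcal E+\sigma_Nu_j)^{1/2}$ and $\ell=\epsilon N^{-2/3}$. Take either $z_j'=z_j$ for all $j$, or $z_j'=z_j-\ell$ for all $j$.

Let $q$ be smooth and nondecreasing, with $q=0$ on $(-\infty,0]$ and $q=1$ on $[1,\infty)$. For $0\le\theta\le1$ set $H_j=H(\theta z_j)$ and

$$\mathcal N_j=\operatorname{Tr}q\big((H_j-z_j')/\ell\big),\qquad F_\theta=\prod_{j\le k}\big(1-q(\mathcal N_j-j+1)\big).$$

If $\lambda_j(\cdot)$ denotes the $j$-th largest eigenvalue, then

$$1\{\lambda_j(H_j)\le z_j'\ \forall j\}\le F_\theta\le1\{\lambda_j(H_j)\le z_j'+\ell\ \forall j\}.\tag{15}$$

We claim that every derivative of fixed order $m\ge1$ in the entries of the $H_j$ satisfies

$$\partial^mF_\theta\prec N^{-\kappa/2}.\tag{16}$$

A first derivative of $\mathcal N_j$ is a multiple of an entry of $\varphi(H_j)$, where $\varphi=\ell^{-1}q'((\cdot-z_j')/\ell)$. Take an almost analytic extension $\tilde\varphi$ supported in $|z-z_j'|\le2\ell$, with $|\bar\partial\tilde\varphi|\lesssim\ell^{-2}(|\operatorname{Im}z|/\ell)^n$. By the Helffer–Sjöstrand formula, $\partial^m\mathcal N_j$ is a finite sum of integrals of $\bar\partial\tilde\varphi$ against products of $m$ entries of $G$.

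For large $n$ the strip $|\operatorname{Im}z|\le N^{-0.7}$ contributes $O(N^{-1})$. Outside it, each entry equals the real constant $1_{a=b}\,g_a(\sqrt{\lambda_+})$ up to $O_\prec(N^{-\kappa/2})$, in both half planes. Since $\int\bar\partial\tilde\varphi=0$ and $\int|\bar\partial\tilde\varphi|\lesssim1$, we obtain (16).

By the chain rule, (16) also holds for derivatives in the entries of $Y$. By the resolvent identity, it holds uniformly when boundedly many entries of $Y$ are changed by at most $N^{-1/3}$. All these derivatives are bounded by polynomials in $N$ and $|Y|_\infty$. We may therefore use (16) inside expectations and Taylor remainders.

#### ii. Replacement of the innovations

Replace the entries of $Y$ one at a time by Gaussian ones with the same variance. The first two moments agree, so the step at $(i,\mu)$ changes $\mathbb EF_\theta$ by

$$O_\prec(N^{-3/2})\,|\mathbb EF'''|+O_\prec(N^{-2-\kappa/2}),\qquad F'''=\partial_{Y_{i\mu}}^3F_\theta\big|_{Y_{i\mu}=0}.$$

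The function $F_\theta$ is invariant under a change of sign of row $i$. Hence $F'''$ is odd in that row, and $\mathbb EF'''=0$ when the row is Gaussian.

Making the row Gaussian takes at most $N$ replacements. By (16), each changes $\mathbb EF'''$ by $O_\prec(N^{-3/2-\kappa/2})$. Thus $\mathbb EF'''\prec N^{-1/2-\kappa/2}$. Summing over the $T$ original steps, the total change of $\mathbb EF_\theta$ is $O_\prec(N^{-\kappa/2})$.

#### iii. Removal of the normalization

Now let $Y$ be Gaussian. We have $\partial_\theta F_\theta=-\sum_\mu B_{\mu\mu}F^{(\mu)}$, where $F^{(\mu)}=\sum_jz_j\,\partial F_\theta/\partial(H_j)_{\mu\mu}$. Two integrations by parts give

$$\partial_\theta\,\mathbb EF_\theta=-\sum_{i,\mu}\frac{s_{i\mu}^2}{L^2}\,\mathbb E\,\partial_{Y_{i\mu}}^2F^{(\mu)}\prec N^{-\kappa/2}.$$

So, for any $\xi$ and $\theta$, the value $\mathbb EF_\theta$ is within $o(1)$ of the Gaussian value of $\mathbb EF_0$. Use (15) and Subsection B, and let $\epsilon\to0$. We obtain

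$$\mathbb P\big(\lambda_j(H(\theta z_j))\le z_j\ \forall j\big)\to\mathbb P(\mathcal A_j\le u_j\ \forall j).$$

For $\theta=0$ this is the first statement of Theorem 2.

If $c=0$, then $1+B$ is the diagonal part of $Y^\top Y$. The Schur complement of the first block of $z_j-H(z_j)$ is $z_j^{-1}\big(z_j^2(1+B)-Y^\top Y\big)$. By Sylvester's law of inertia, $\lambda_j(H(z_j))\le z_j$ exactly when the $j$-th eigenvalue of the normalized matrix is at most $z_j^2$. The case $\theta=1$ is therefore the second statement. ∎

## IV. Power decay of the volatility

We return to the random profile (1). Put

$$\gamma'=\min(\gamma,1/2),\qquad \varrho=N^{-\gamma'/2}.$$

Then $d_t\lesssim(1+|t|)^{-\gamma'}$ and $N^{-1/2}\le\varrho^2$. Also $\operatorname{Cov}(s_0,s_t)=e^{\alpha^2d_t}-1\lesssim d_t$.

### A. Covariance estimates

Let $D=(d_{t-t'})_{t,t'\le T}$ and $\|v\|_D^2=v^\top Dv$. For a locally Lipschitz function $F$ of $Z$ and $n\ge2$, the Gaussian Poincaré inequality in $L^n$ [20] is

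$$\mathbb E|F-\mathbb EF|^n\lesssim_n\mathbb E\|\nabla F\|_D^n.\tag{17}$$

Row sums show that $\|D\|\lesssim T\varrho^4$. They also show that the restriction of $D$ to one column of the folded array has norm $O(L\varrho^2)$, and its restriction to one row has norm $O(N\varrho^4)$.

The essential point is that $D$ is much smaller on arrays whose columns sum to zero. Let $\Pi$ be the projection which subtracts the column means. Let $o_n$ be the oscillation of $d_{t-t'}$ as $t,t'$ run over two columns at distance $n$. Monotonicity gives $o_n\le d_{(n-1)L}-d_{(n+1)L}$ for $n\ge1$, so

$$\sum_{n>n_0}o_n\le2d_{n_0L}.\tag{18}$$

The entry $(\Pi D\Pi)_{tt'}$ is bounded in modulus by $2o_n$, and also by $d_{t-t'}+O(\varrho^2)$. Using the first bound for $n\ge2$ and the second for $n\le1$, we get

$$\sum_{t'}|(\Pi D\Pi)_{tt'}|\lesssim L\varrho^2,\qquad \sum_{t'}|(\Pi D\Pi)_{tt'}|\,d_{t-t'}\lesssim L\varrho^4\log N.\tag{19}$$

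In particular, every array $v$ satisfies

$$\|v/T\|_D\lesssim\varrho^2|v|_2,\qquad \|\Pi v/T\|_D\lesssim\varrho N^{-1/2}|v|_2.\tag{20}$$

### B. The two normalized profiles

Let $\bar s_\mu$ be the mean of $s$ over column $\mu$, and let $\bar s=\langle s\rangle$. Define

$$\hat s_{i\mu}=\frac{s_{i\mu}}{\bar s},\qquad \tilde s_{i\mu}=\frac{s_{i\mu}}{\bar s_\mu},\qquad U_\mu=\frac\alpha L\sum_iZ_{i\mu},\qquad J_\mu=\log\bar s_\mu-U_\mu.$$

The covariance matrix $K$ of $U$ satisfies

$$0\le K_{\mu\nu}\lesssim\varrho^2(1+|\mu-\nu|)^{-\gamma'}.\tag{21}$$

Let $\tilde r_i$ be the row means of $\tilde s-1$, and put $\bar r_i=\mathbb E\tilde r_i$.

**Lemma 3.** *Under (A2) and (A3):*

*(a) $U_\mu\prec\varrho$ and $J_\mu\prec\varrho^2$.*

*(b) The row means of $s-1$, and hence $\bar s-1$, are $O_\prec(\varrho^2)$. The matrix $\delta=(s_{i\mu}-1)$ satisfies $\|\delta\|\prec L\varrho$.*

*(c) $\tilde r_i-\bar r_i\prec N^{-1/2}$ and $\bar r_i=O(\varrho^2)$. If $\gamma<1$, then uniformly in $i$,*

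$$\bar r_i=-\alpha^2d_L\big(\psi(i/L)+o(1)\big).\tag{22}$$

*(d) $\varepsilon(\hat s)\prec\varrho$ and $\varepsilon(\tilde s)\prec\varrho$.*

*Proof.* (a) The first bound follows from (21). The centered variable $\bar s_\mu-1-U_\mu$ has a gradient of $D$-norm $\alpha\Xi$, where $\Xi=\|\delta_{\cdot\mu}/L\|_D$. We have

$$\mathbb E\Xi^2\lesssim L^{-1}\sum_{0\le t<L}d_t^2\lesssim\varrho^4\log N,\qquad \|\nabla\Xi\|_D\lesssim\varrho^2\max_ts_t.$$

Two applications of (17) give $\bar s_\mu-1-U_\mu\prec\varrho^2$. Taking the logarithm proves the claim.

(b) A row mean, and each variable $\Gamma_{ij}=N^{-1}\sum_\mu\delta_{i\mu}\delta_{j\mu}$, has a gradient supported on at most two rows, with entries $O_\prec(1/N)$. By (17), each lies within $O_\prec(\varrho^2)$ of its expectation. Since $0\le\mathbb E\Gamma_{ij}\lesssim d_{i-j}$,

$$\|\delta\|^4\le N^2\sum_{i,j}\Gamma_{ij}^2\prec N^4\varrho^4.$$

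(c) On column $\mu$, the gradient of $\tilde r_i$ has sum zero and $\ell^1$ norm at most $2\alpha\tilde s_{i\mu}/N$. By (18), its squared $D$-norm is $O_\prec(1/N)$. This gives the first bound.

Weighting the Gaussian measure by $s_i$ shifts $Z_j$ by $\alpha d_{i-j}$. Hence

$$1+\bar r_i=\mathbb E\frac1{\bar s_1+R_i}=\mathbb E\frac1{\bar s_1}-\mathbb E\frac{R_i}{\bar s_1(\bar s_1+R_i)},\qquad R_i=\frac1L\sum_{j\le L}s_j\big(e^{\alpha^2d_{i-j}}-1\big).$$

Every $L^n$ norm of $R_i\ge0$ is $O(\mathbb ER_i)=O(\varrho^2)$. The variable $1/\bar s_1$ tends to $1$ in probability and has bounded moments by Jensen's inequality. So the last expectation is $(1+o(1))\,\mathbb ER_i$, uniformly in $i$.

Since $\sum_i\bar r_i=0$, we conclude that $\bar r_i=-\mathbb ER_i+\langle\mathbb ER\rangle+o(\max_j\mathbb ER_j)$. For $\gamma<1$, summation gives $\mathbb ER_i=\alpha^2d_L(\psi(i/L)+k_\gamma+o(1))$. This proves (22).

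(d) We have $\hat s_{i\mu}-1=(\delta_{i\mu}+1-\bar s)/\bar s$, and likewise for $\tilde s$ with $\bar s_\mu$ in place of $\bar s$. The claim follows from (a)–(c). ∎

Equation (22) is the origin of the third transition. The series is stationary, but normalizing a column makes the expected variance larger at its ends than in its middle.

## V. Phase transitions of the largest eigenvalue

We now prove Theorem 1. Let $\chi(Z)$ be a product of three piecewise linear cutoffs. It equals $1$ when

$$|Z|_\infty\le(\log N)^{3/4},\qquad \varepsilon(\hat s)\le\sqrt\varrho,\qquad\varepsilon(\tilde s)\le\sqrt\varrho,$$

and it vanishes when one of these bounds is exceeded by a factor $2$. By Lemma 3, $\chi=1$ w.o.p. On the support of $\chi$ both profiles are nearly flat. Put

$$\hat F=\chi\,\mathcal E(\hat s),\qquad \tilde F=\chi\,\mathcal E(\tilde s).$$

These functions have Lipschitz constants polynomial in $N$. We can therefore ignore the cutoff when we estimate their gradients in (17).

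Theorem 2 holds along every nearly flat sequence, so it holds uniformly on the support of $\chi$. The matrix $C/\bar s$ is $Y^\top Y$ for the profile $\hat s$. The matrix $\tilde C$ is the normalized matrix for the profile $\tilde s$. Also $N^{-1}\operatorname{Tr}C=\bar s\,(1+O_P(N^{-1}))$. Thus the eigenvalues of $C$, $\hat C$ and $\tilde C$ are, respectively,

$$x_j=\bar s\hat F+\sigma_N\mathcal A_j^N,\qquad x_j=\hat F+\sigma_N\mathcal A_j^N,\qquad x_j=\tilde F+\sigma_N\mathcal A_j^N.\tag{23}$$

In each case the conditional law of $(\mathcal A_j^N)_{j\le k}$ given $Z$ converges in probability to the law of $(\mathcal A_j)_{j\le k}$. The two terms in (23) are therefore asymptotically independent.

This proves the statement on the spacings. The MPD limit follows from Lemma 2, because the remaining normalizing factors tend to $1$ uniformly. It remains to find the mean and the fluctuation of the three random edges.

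### A. Unit sample variance: $\gamma_c=1/3$

For the profile $\hat s$, Lemma 3 gives $r_i\prec\varrho^2$ and

$$c_\mu=U_\mu+J_\mu+\tfrac12U_\mu^2-\log\bar s+O_\prec(\varrho^3).\tag{24}$$

#### i. Mean

By (10),

$$\mathbb E\hat F=\lambda_+(1+K_{11}/\sqrt y)+O_\prec(\varrho^3).$$

We have $K_{11}\sim\alpha^2k_\gamma d_L$ for $\gamma<1$, and $K_{11}=O(N^{-1}\log N)$ otherwise. So $\mathbb E\hat F/\lambda_+-1\sim e_N$ for $\gamma\le2/3$, and we take $m_N=\mathbb E\hat F$. For $\gamma>2/3$ we have $\mathbb E\hat F=\lambda_++o(\sigma_N)$.

#### ii. Fluctuation

Let $P$ be the projection which subtracts the mean in $\mathbb R^N$. We claim that

$$\operatorname{Var}(\hat F-\mathcal Q)\prec\varrho^{10}+\varrho^4/N,\qquad \mathcal Q=\frac{\lambda_+}{\sqrt y}\,\big\langle(PU)^2\big\rangle.\tag{25}$$

The chain rule gives

$$\frac{\partial\hat F}{\partial Z_{i\mu}}=\frac\alpha T\,\hat s_{i\mu}(\mathcal E_{i\mu}-\bar{\mathcal E}),\qquad \bar{\mathcal E}=\frac1T\sum_{j,\nu}\hat s_{j\nu}\mathcal E_{j\nu}.\tag{26}$$

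By (8), the row part of $v=h-1$ is $O_2(\varrho^2)$. The column part of $\Delta v$ is therefore $O_2(\varrho^3)$. From $h_\mu=1/(1-uc_\mu-u(\Delta v)_\mu)$ we obtain

$$h_ih_\mu=1+v_i+uc_\mu+u^2c_\mu^2+O_2(\varrho^3).$$

By Cauchy's estimate we may differentiate this in $u$ and insert it in (9). Since $\langle c\rangle=0$, we find $\bar{\mathcal E}=\Lambda+O_\prec(\varrho^2)$. With Lemma 1(c),

$$\mathcal E_{i\mu}-\bar{\mathcal E}=\phi_i+\frac{2\lambda_+}{\sqrt y}c_\mu+\frac{3\lambda_+}{y}c_\mu^2+O_2(\varrho^3),$$

where $\phi=O_2(\varrho^2)$ depends only on the row. This array is $O_2(\varrho)$, so (20) gives $\|\Pi\nabla\hat F\|_D^2\prec\varrho^4/N$.

The rest of the gradient is constant on each column. Write it as $\alpha\beta_\mu/T$. The column mean of $\hat s_{i\mu}\phi_i$ is $\langle\phi\rangle+(\Delta\phi)_\mu$, which is a constant plus $O_2(\varrho^3)$. Constants drop out, because (26) gives $\sum_\mu\beta_\mu=0$. Using (24), we arrive at

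$$\beta=\frac{2\lambda_+}{\sqrt y}PU+\frac{2\lambda_+}{\sqrt y}PJ+3\lambda_+\Big(\frac1{\sqrt y}+\frac1y\Big)P(U^2)+O_2(\varrho^3).$$

The first term is exactly the contribution of $\nabla\mathcal Q$. By (20), the last term contributes $O_\prec(\varrho^{10})$ to the squared $D$-norm.

For the two middle terms, note that $\|\alpha\beta/T\|_D^2=N^{-2}\beta^\top K\beta$. If the entries of a random vector $X$ have equal means, then

$$N^{-2}\,\mathbb E\,(PX)^\top K(PX)\le N^{-2}\|\operatorname{Cov}X\|\operatorname{Tr}K\lesssim\varrho^2\|\operatorname{Cov}X\|/N.$$

The gradient $\nabla J_\mu=\alpha(\tilde s_{\cdot\mu}-1)/L$ has column sum zero. So (17) and (19) give $\|\operatorname{Cov}J\|\lesssim\varrho^2$. The covariance of $U^2$ has entries $2K_{\mu\nu}^2$, so its norm is $O(N\varrho^8\log N)$ by (21). These terms contribute $O(\varrho^4/N)$ and $O(\varrho^{10}\log N)$. Now (17) proves (25).

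By (21), $\operatorname{Var}\mathcal Q\lesssim\varrho^8\log N$. Hence, for every $\gamma$,

$$\operatorname{Var}\hat F\prec\varrho^8.\tag{27}$$

For $\gamma>1/3$ this is $o(\sigma_N^2)$.

Let $\gamma\le1/3$. The bound (25) is then $o(d_T^2)$. The variable $\langle(PU)^2\rangle$ is a sum of independent squared standard normals, weighted by the eigenvalues of $PKP/N$. The step kernels

$$K_{\lceil Nx\rceil,\lceil Nx'\rceil}/(\alpha^2d_T)$$

converge to $|x-x'|^{-\gamma}$ off the diagonal, and (21) bounds them by a multiple of this limit. They therefore converge in $L^2([0,1]^2)$. By the Hoffman–Wielandt inequality, the eigenvalues of their compressions converge in $\ell^2$. Thus

$$(\hat F-\mathbb E\hat F)/a_N\Rightarrow\mathcal R_\gamma.$$

Since $a_N\asymp N^{-2\gamma}$, equation (23) proves Theorem 1 for $\hat C$.

### B. No normalization: $\gamma_c=2/3$

The sequence $s_t-1-\alpha Z_t$ has covariance $e^{\alpha^2d_t}-1-\alpha^2d_t\lesssim d_t^2$. Hence $\bar s-1-\alpha\langle Z\rangle$ has variance $O(\varrho^8\log N)$. With (27),

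$$\bar s\hat F=\mathbb E\hat F\,\big(1+\alpha\langle Z\rangle\big)+O_P(N^{o(1)}\varrho^4).$$

The error is $o_P(N^{-\gamma}+N^{-2/3})$. The Gaussian variable $\langle Z\rangle$ has variance asymptotic to $k_\gamma d_T\asymp N^{-2\gamma}$ for $\gamma<1$. Its variance is $o(\sigma_N^2)$ for all $\gamma>2/3$. This proves Theorem 1 for $C$.

### C. Unit diagonal: $\gamma_c=1/9$

For the profile $\tilde s$ we have $c=0$ and $|f|_\infty\prec\varrho^2$.

#### i. Mean

By (10) and Lemma 3(c),

$$\mathbb E\tilde F=\lambda_+\big(1+\sqrt y\,\langle\bar r^2\rangle\big)+O_\prec(\varrho^5+N^{-1}).$$

For $\gamma>1/3$ this is $\lambda_++o(\sigma_N)$. For $\gamma\le1/3$, equation (22) gives $\mathbb E\tilde F/\lambda_+-1\sim e_N$, and we take $m_N=\mathbb E\tilde F$.

#### ii. Fluctuation

The gradient is

$$\frac{\partial\tilde F}{\partial Z_{i\mu}}=\frac\alpha T\,\tilde s_{i\mu}\Big(\mathcal E_{i\mu}-\frac1L\sum_j\tilde s_{j\mu}\mathcal E_{j\mu}\Big).$$

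All its columns sum to zero, so it is fixed by $\Pi$. Lemma 1 gives $\mathcal E_{i\mu}=\Lambda+2\lambda_+\sqrt y\,\tilde r_i+O_2(\varrho^3)$, and the constant $\Lambda$ cancels. Since $\sum_j\tilde r_j=0$, we also have $L^{-1}\sum_j\tilde s_{j\mu}\tilde r_j=(\Delta\tilde r)_\mu=O_2(\varrho^3)$.

By Lemma 3 we may replace $\tilde r$ by $\bar r$, and $\tilde s$ by $s=1+(s-1)$. This gives

$$\nabla\tilde F=\frac{2\alpha\lambda_+\sqrt y}{T}\,\Pi\Big[\bar r_i+\bar r_i(s_{i\mu}-1)+O_2(\varrho^3+N^{-1/2})\Big].$$

The first term is the gradient of the Gaussian variable

$$\mathcal L=\frac{2\alpha\lambda_+\sqrt y}{T}\sum_{i,\mu}\bar r_iZ_{i\mu}.$$

By the second bound in (19), the expected squared $D$-norm of the second term is at most a constant times

$$\frac{\varrho^4}{T^2}\sum_{t,t'}|(\Pi D\Pi)_{tt'}|\,d_{t-t'}\lesssim\frac{\varrho^8\log N}{N}.$$

We bound the third term, and $\nabla\mathcal L$ itself, by (20). Then (17) yields

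$$\operatorname{Var}(\tilde F-\mathcal L)\prec\varrho^8/N+N^{-2},\qquad \operatorname{Var}\mathcal L\lesssim\varrho^6/N.\tag{28}$$

For $\gamma>1/9$ both variances are $o(\sigma_N^2)$.

Let $\gamma\le1/9$. By stationarity,

$$\operatorname{Var}\mathcal L=\frac{4\alpha^2\lambda_+^2}{L}\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)\frac1{L^2}\sum_{i,j}\bar r_i\bar r_j\,d_{nL+i-j}.$$

Divide the sum over $n$ by $\alpha^4d_L^3$. By (22), its $n$-th term tends to the $n$-th term of (4). Since $\sum_i\bar r_i=0$, the bound (18) shows that the terms with $|n|>n_0$ total $O(d_{n_0L}/d_L)=O(n_0^{-\gamma})$. Therefore

$$\operatorname{Var}\mathcal L\sim4\alpha^6\lambda_+^2V_\gamma\,d_L^3/L=a_N^2\asymp N^{-1-3\gamma}.$$

By (28), $(\tilde F-\mathbb E\tilde F)/a_N\Rightarrow N(0,1)$. The amplitude $a_N$ is comparable to $\sigma_N$ exactly at $\gamma=1/9$. With (23), this completes the proof of Theorem 1. ∎

## VI. Concluding Remarks

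In the lognormal model, long memory in the volatility leaves the limiting MPD and the top spacings unchanged. It moves the top eigenvalues together, and a transition occurs when this motion exceeds the TW scale. The fluctuation of the largest eigenvalue has the exponents

$$\min\Big(\frac23,\gamma\Big),\qquad\min\Big(\frac23,2\gamma\Big),\qquad\min\Big(\frac23,\frac{1+3\gamma}2\Big)$$

for the three normalizations. The first comes from the overall level of the volatility, the second from its variation between columns, and the third from its variation inside a column. Tests based on the top spacings keep their usual limit for every $\gamma>0$.

We have not treated heavy-tailed innovations, dependence between the innovations and the volatility, or subtraction of the column means. Our results also do not decide the critical exponents estimated in [4] for linearly correlated returns. Theorem 2 applies to any nearly flat profile, whereas Sections IV and V use the lognormal form. The transition points of other volatility models remain open.

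## Appendix A. Proof of the weak local law

We follow the Schur complement argument of [21]. Two changes are needed: $B$ depends on every row, and the entries of $\delta$ are not small.

Write $\eta=\operatorname{Im}z$, let $\Theta(z)$ be the maximum in Lemma 2, and let $\mathbf G=(G_{aa})_a$. On the domain of the lemma, $|g_a|$ is bounded above and below. We first work on the event $\Theta\le1/\log N$.

Fix $a$. Let $x$ be row $a$ of $H$ without its diagonal entry, and let $G'$ be the resolvent of the minor. Then

$$1/G_{aa}=z-H_{aa}-x^\top G'x,\qquad G_{ab}=G_{aa}(G'x)_b,\qquad G'_{bb}=G_{bb}-G_{ab}^2/G_{aa}.$$

In particular the $G'_{bb}$ are bounded.

If $a$ is a column, $G'$ is independent of $x$, and we put $G''=G'$. If $a$ is a row, we also remove its contribution from $B$ and call the resulting resolvent $G''$. It is independent of $x$. The removed diagonal matrix has norm $O_\prec(1/N)$. For real vectors $v,v'$, the resolvent identity and the Ward identity give

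$$|v^\top(G'-G'')v'|\prec(N\eta)^{-1}\,|v^\top G''v|^{1/2}\,|v'^\top G''v'|^{1/2},$$

and the same holds with $G'$ on the right. So the $G''_{bb}$ are also bounded.

The moment bounds for linear and quadratic forms in independent variables, with the Ward identity, now give

$$(G''x)_b\prec(N\eta)^{-1/2},\qquad x^\top G''x-\sum_b(S_0+\Delta)_{ab}G''_{bb}\prec(N\eta)^{-1/2}.$$

We have $(N\eta)^{-1/2}\le N^{-\kappa}$ and $H_{aa}\prec N^{-1/2}$. Hence the off-diagonal entries of $G$ are $O_\prec(N^{-\kappa})$, and

$$\omega\mathbf G=1+\mathbf G\,\Delta\mathbf G+O_\prec(N^{-\kappa}),\qquad \omega=z-S_0\mathbf G.\tag{A1}$$

The vector $\omega$ is constant on the rows and on the columns, and is bounded away from zero. Since $|\Delta\mathbf G|_2\lesssim\varepsilon$, equation (A1) gives $|\mathbf G-1/\omega|_2\prec N^{-\kappa}$. It follows that

$$|\Delta\math� G|_\infty\lesssim\varepsilon+M\,|\mathbf G-1/\omega|_2\prec N^{-\kappa}.$$

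Using (A1) again, we get $|\mathbf G-1/\omega|_\infty\prec N^{-\kappa}$. The row and column averages of $\mathbf G$ therefore solve (11) up to this error. Eliminating the row average, we find that the column average $m$ satisfies

$$yzm^2-(z^2+y-1)m+z=O_\prec(N^{-\kappa}).$$

By a union bound over a fine net, these implications hold simultaneously in $z$ w.o.p., with error $e=N^{-\kappa+\epsilon}$. Thus $m$ is within $O(\sqrt e)$ of a root of the quadratic. The distance between the roots is comparable to

$$|z^2-(1+\sqrt y)^2|^{1/2}\,|z^2-(1-\sqrt y)^2|^{1/2},$$

which increases with $\eta$.

When $\eta$ is a large constant, the estimates above hold without the assumption on $\Theta$, because all resolvents are bounded by $1/\eta$ and $|\omega|\ge\eta$. There $m$ is near the small root $g_{\rm c}$. Now decrease $\eta$. While the distance between the roots exceeds a large multiple of $\sqrt e$, continuity keeps $m$ near $g_{\rm c}$. Afterwards the roots are within $O(\sqrt e)$ of each other. In both ranges $\Theta=O(\sqrt e)$, so $\Theta$ never reaches $1/\log N$. ∎

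## Appendix B. The edge of the rectangular Dyson Brownian motion

We state the theorem of Ding and Yang [12] used in Section III B. It is the rectangular version of a theorem of Landon and Yau [22].

Let $y=N/L\le1$ be bounded away from zero. Let $W$ be a deterministic $L\times N$ matrix such that $E_0=\|W\|^2$ is bounded above and below. Define $\mathfrak g$ and $\Psi$ by (12), and let $\eta_*=L^{-b}$ with $0<b\le2/3$.

Suppose that, for $E$ in a neighborhood of $E_0$ of fixed size and $\eta\le10$,

$$|\operatorname{Im}\mathfrak g(E+i\eta)|\asymp\begin{cases}\sqrt{|E-E_0|+\eta},&E\le E_0,\ \ \eta\ge\eta_*+\sqrt{\eta_*|E-E_0|},\\[2pt] \eta/\sqrt{|E-E_0|+\eta},&E\ge E_0,\ \ \eta\ge\eta_*.\end{cases}$$

Suppose also that $L^\epsilon\eta_*\le\tau^2\le L^{-\epsilon}$ for some $\epsilon>0$. Let $\zeta_+$ be the minimizer of $\Psi$ on $(E_0,\infty)$, and put

$$\varsigma^3=\tfrac12y^2\tau^2\big(4\zeta_+\Psi(\zeta_+)+(1-y)^2\tau^2\big)\Psi''(\zeta_+).$$

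If $X$ has i.i.d. $N(0,1/L)$ entries, the squared singular values $x_j$ of $W+\sqrt\tau X$ satisfy, for every fixed $k$,

$$\Big(\frac{x_j-\Psi(\zeta_+)}{\varsigma N^{-2/3}}\Big)_{j\le k}\Rightarrow(\mathcal A_j)_{j\le k}.$$

Here $\Psi(\zeta_+)$ is the edge of the rectangular free convolution. The function $\Psi$ is convex on $(E_0,\infty)$, because $\mathfrak g$ and $\zeta\mathfrak g$ are positive, decreasing and convex there.

## Appendix C. Positivity of $V_\gamma$

Since $\psi$ has mean zero, the $n$-th term of (4) is $O(|n|^{-\gamma-2})$, and the series converges absolutely.

Put $\hat\psi(k)=\int_0^1\psi(x)e^{-ikx}dx$. The function $|k|^{\gamma-1}|\hat\psi(k)|^2$ is continuous, vanishes at $0$, and is $O(|k|^{\gamma-3})$ at infinity. The Fourier transform of $|x|^{-\gamma}$ is $2\Gamma(1-\gamma)\sin(\pi\gamma/2)|k|^{\gamma-1}$. Poisson summation gives

$$V_\gamma=2\Gamma(1-\gamma)\sin\frac{\pi\gamma}2\sum_{n\ne0}|2\pi n|^{\gamma-1}|\hat\psi(2\pi n)|^2.$$

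This is positive because $\psi$ is not constant.
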